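\documentclass{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}

\begin{document}

\title{Average values of integral functionals from one comparison inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Liu computed the average values of integral functionals on the $p$-norm ball of $C[0,1]$, and stated that their variances vanish and that averaging commutes with nonlinear functions. We give a short proof under a moment condition on the integrand. Two uses of $u\le \mathrm{e}^{u-1}$ show that $k$ coordinates of a uniform point in the $n$-dimensional ball have a density at most $n/(n-k)$ times a fixed product density. Convexity then gives concentration in $q$-th mean, $q\ge1$, whenever the integrand and its restrictions to diagonals have finite $q$-th moments. The average value ($q=1$), the zero variance ($q=2$) and the exchange formula (for continuous functions of growth order $q$) follow together. Some condition of this kind is unavoidable, because Liu's statements are false under their printed hypotheses alone. Under those hypotheses we determine exactly when the formula for the average holds and, for integrands of one variable, exactly when the variance vanishes.

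\section{Introduction}

A ball in a function space carries no Lebesgue measure, but one can average a functional over its $n$-dimensional discretization and let $n$ grow. G\^{a}teaux and L\'{e}vy did this for the quadratic norm [2]. Liu [1] treated the $p$-norm. The main result of that paper, stated in its theorems 3--6, has three parts: the average $EY$ of an integral functional $Y$ is a finite-dimensional integral, the variance $DY$ is zero, and $Eh(Y)=h(EY)$. Our purpose is to prove the three parts by one short argument.

Fix $p>0$ and $R>0$. Let $\Omega$ be either $\mathbb{R}$ or $[0,+\infty)$, so that the ball and its positive part are treated together. For a vector $x$ of any length write $s(x)=\sum_i|x_i/R|^p$, and put
\begin{equation*}
M=\Big\{x\in C([0,1],\Omega):\int_0^1|x(t)|^p\mathrm{d}t\le R^p\Big\},\qquad
M_n=\{x\in\Omega^n:s(x)\le n\}.
\end{equation*}
We denote by $V_n$ the volume of $M_n$, and by $E_n$ the uniform average over $M_n$.

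\textbf{Definition 1} ([1]). Let $g$ be continuous on $\Omega^m$, and let $I$ be a product of $m$ subintervals of $[0,1]$ with volume $v>0$. The integral functional with integrand $g$, and its discretization, are
\begin{equation}\label{Y}
Y=\int_I g(x(t_1),\dots,x(t_m))\,\mathrm{d}t_1\cdots\mathrm{d}t_m,\qquad
Y_n=\frac1{n^m}\sum_{\mathbf{i}\in J_n}g(x_{\mathbf{i}}),
\end{equation}
where $J_n=\{\mathbf{i}\in\{1,\dots,n\}^m:\mathbf{i}/n\in I\}$ and $x_{\mathbf{i}}=(x_{i_1},\dots,x_{i_m})$. When the limits exist, we set
\begin{equation*}
EY=\lim_{n\to\infty}E_nY_n,\quad DY=\lim_{n\to\infty}E_n(Y_n-EY)^2,\quad Eh(Y)=\lim_{n\to\infty}E_nh(Y_n),
\end{equation*}
and likewise for a function $h$ of several functionals. Note that $v_n=|J_n|/n^m$ is at most $1$ and tends to $v$.

The answer is expressed by the probability density
\begin{equation}\label{rho}
\rho(x)=\frac1Z\,\mathrm{e}^{(1-|x/R|^p)/p}\quad(x\in\Omega),\qquad Z=\int_\Omega\mathrm{e}^{(1-|x/R|^p)/p}\mathrm{d}x.
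\end{equation}
Thus $\rho(x)=\mathrm{e}^{-|x|^p/(pR^p)}/(Rp^{1/p-1}\Gamma(1/p))$ on the half-line, and $\rho$ is half of this on the line. Let $\xi_1,\xi_2,\dots$ be independent random variables with density $\rho$. Expectation with respect to them is written $\mathbb{E}$.

\textbf{Definition 2}. For $q\ge1$, the integrand $g$ satisfies $(A_q)$ if
\begin{equation*}
\mathbb{E}|g(\xi_{i_1},\dots,\xi_{i_m})|^q<+\infty
\end{equation*}
for all indices $i_1,\dots,i_m$, distinct or not.

These expectations depend only on which indices coincide, so there are finitely many of them. For $m=1$ the condition is $\int|g|^q\rho<+\infty$. An integrand of polynomial growth satisfies it for every $q$.

We stress that $(A_q)$ differs from the hypotheses printed in [1]. The proofs there discard the terms with repeated indices, such as $\frac1nE_ng(x_1)^2$, although the hypotheses do not control them. Condition $(A_q)$ supplies this control, and section 4.2 shows that the printed statements fail without a correction.

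Two routes to such results are available. The first starts from the limit of the coordinate densities. In [1] it passes through Dirichlet's integral, Stirling's formula, two lemmas on limits of integrals, a computation of moments and a Taylor expansion. The second uses the probabilistic representation of Schechtman and Zinn [3] and Rachev and R\"{u}schendorf [4], in the form due to Barthe, Gu\'{e}don, Mendelson and Naor [5]: a uniform point of $M_n$ is a random multiple of $(\xi_1,\dots,\xi_n)$. Once this representation is proved, bounded continuous integrands are handled by the law of large numbers. But the random factor stands inside $g$, so integrands as large as $(A_q)$ permits need a separate tail estimate.

Our proof needs neither the limit of the densities nor the representation. A one-sided bound, theorem 1, is enough, and it is obtained without evaluating any volume. To see how it is used, take $m=1$ and $I=[0,1]$, and suppose that $g(\xi_1)$ has mean $a$ and finite variance $\sigma^2$. The mean of $n$ numbers is the average of the means of their $k$-element subfamilies. Hence convexity, symmetry and theorem 1 give
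\begin{equation}\label{basic}
E_n(Y_n-a)^2\le E_n\Big(\frac1k\sum_{i=1}^kg(x_i)-a\Big)^2\le\frac n{n-k}\cdot\frac{\sigma^2}k .
\end{equation}
With $k=\lfloor n/2\rfloor$, this proves $EY=a$ and $DY=0$ at once.

The ideas involved have precedents. Diaconis and Freedman [6] bounded the ratio of a marginal density to a product density for the sphere and the simplex. D\"{u}mbgen, Samworth and Wellner [7] studied such ratios systematically, including the case of the sphere. These are the works closest to theorem 1, and they proceed by estimating the explicit normalizing constants. For Orlicz balls, which include ours, Johnston and Prochno [8] proved a total variation bound $Ck/n$ by Gibbs conditioning; see also Barthe and Wolff [9]. Integrating $\mathrm{e}^{-s}$ by level sets is the usual way to find the volume of a $p$-ball [10]. Applying convexity to subsample means is Hoeffding's device [11], and comparing part of a conditioned sum with an independent sum is familiar from conditional limit theorems (see [12]). What we add is the monotonicity argument in theorem 1 and the resulting short proof of the whole result.

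Section 2 proves the comparison inequality, and section 3 deduces the main theorem. Section 4, which that proof does not use, examines the hypotheses of [1]. Section 5 concludes.

\section{An upper bound for the densities of the coordinates}

Let $\rho_{n,k}$ be the joint density of $k$ distinct coordinates of a uniform point of $M_n$. By symmetry it does not depend on which coordinates are chosen. Write $\rho^{\otimes k}(y)=\rho(y_1)\cdots\rho(y_k)$.

\textbf{Theorem 1}. For $1\le k<n$ we have $\rho_{n,k}\le\frac n{n-k}\rho^{\otimes k}$. Consequently, every Borel function $F\ge0$ depending on at most $k$ coordinates satisfies
\begin{equation}\label{compare}
E_nF(x)\le\frac n{n-k}\,\mathbb{E}F(\xi).
\end{equation}

\textbf{Proof}. The section of $M_n$ over $y\in\Omega^k$ is empty if $s(y)>n$. Otherwise it is $u^{1/p}M_{n-k}$ with $u=\frac{n-s(y)}{n-k}$. Since $u\le\mathrm{e}^{u-1}$,
\begin{equation}\label{section}
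\rho_{n,k}(y)=\frac{V_{n-k}}{V_n}\,u^{(n-k)/p}\le\frac{V_{n-k}}{V_n}\,\mathrm{e}^{(k-s(y))/p}=\frac{Z^kV_{n-k}}{V_n}\,\rho^{\otimes k}(y).
\end{equation}
To bound the constant, integrate the identity
\begin{equation*}
\mathrm{e}^{(n-s(x))/p}=\frac np\int_{s(x)/n}^{+\infty}\mathrm{e}^{n(1-u)/p}\,\mathrm{d}u
\end{equation*}
over $x\in\Omega^n$. The set $\{s(x)\le nu\}$ has volume $u^{n/p}V_n$, so Tonelli's theorem gives
\begin{equation}\label{monotone}
\frac{Z^n}{nV_n}=\frac1p\int_0^{+\infty}\big(u\mathrm{e}^{1-u}\big)^{n/p}\,\mathrm{d}u .
\end{equation}
Since $u\mathrm{e}^{1-u}\le1$, the right side decreases with $n$. Comparing $n$ with $n-k$, we obtain $Z^kV_{n-k}/V_n\le n/(n-k)$. \hfill$\square$

\textbf{Remark 1}. The limit densities in theorems 1 and 2 of [1] come as a by-product. Integrating (\ref{section}) shows that $Z^kV_{n-k}/V_n\ge1$, so this constant tends to $1$ for fixed $k$. In (\ref{section}) we also have $u^{(n-k)/p}\to\mathrm{e}^{(k-s(y))/p}$. Therefore $\rho_{n,k}\to\rho^{\otimes k}$ pointwise. Moreover, theorem 1 reads $\rho_{n,k}-\rho^{\otimes k}\le\frac kn\rho_{n,k}$, and the left side has integral zero. Hence $\int|\rho_{n,k}-\rho^{\otimes k}|\le2k/n$ for every $p$. Section 3 uses neither fact.

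\section{Average values, concentration and the exchange formula}

We use the classical law of large numbers in $q$-th mean, and include its proof for completeness.

\textbf{Lemma 1}. Let $q\ge1$, and let $\eta_1,\eta_2,\dots$ be independent and identically distributed, with mean zero and finite $q$-th absolute moment. Then $(\eta_1+\dots+\eta_r)/r\to0$ in $L^q$.

\textbf{Proof}. Given $\epsilon>0$, truncate and recenter to write $\eta_j=\eta_j'+\eta_j''$, where the $\eta_j'$ are independent, identically distributed, bounded and of mean zero, and $\|\eta_j''\|_q\le\epsilon$. The averages of the $\eta_j'$ are uniformly bounded and have second moment $O(1/r)$, so they tend to zero in $L^q$. The averages of the $\eta_j''$ have norm at most $\epsilon$. \hfill$\square$

\textbf{Theorem 2}. Let $q\ge1$.

(i) Suppose that the integrand $g$ of $Y$ satisfies $(A_q)$, and put $a=\int_{\Omega^m}g\,\rho^{\otimes m}$. Then
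\begin{equation}\label{main}
\lim_{n\to\infty}E_n|Y_n-va|^q=0.
\end{equation}
In particular
\begin{equation}\label{mean}
EY=v\int_{\Omega^m}g(y_1,\dots,y_m)\rho(y_1)\cdots\rho(y_m)\,\mathrm{d}y_1\cdots\mathrm{d}y_m,
\end{equation}
and $DY=0$ if $q\ge2$.

(ii) Let $Y^{(1)},\dots,Y^{(d)}$ be integral functionals, each with its own $m$, $I$ and $g$, whose integrands satisfy $(A_q)$. If $h$ is continuous on $\mathbb{R}^d$ and $|h(y)|\le C(1+|y|^q)$, then
\begin{equation}\label{exchange}
Eh(Y^{(1)},\dots,Y^{(d)})=h(EY^{(1)},\dots,EY^{(d)}).
\end{equation}

\textbf{Proof}. (i) Subtracting $a$ from $g$ subtracts $v_na$ from $Y_n$, and $v_na\to va$. So we may assume $a=0$. Put $K=\max_{\mathbf{i}}\mathbb{E}|g(\xi_{\mathbf{i}})|^q$, which is finite by $(A_q)$.

Fix $r\ge1$. To each list $L=(\mathbf{i}^1,\dots,\mathbf{i}^r)\in J_n^r$ attach the sample mean
\begin{equation*}
T_L(x)=\frac1r\sum_{j=1}^rg(x_{\mathbf{i}^j}).
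\end{equation*}
It depends on at most $rm$ coordinates, and its average over all lists is $Y_n/v_n$. Take $n\ge2rm$ so large that $v_n>0$. By $v_n\le1$, convexity and (\ref{compare}),
\begin{equation}\label{sample}
E_n|Y_n|^q\le\frac1{|J_n|^r}\sum_LE_n|T_L(x)|^q\le\frac2{|J_n|^r}\sum_L\mathbb{E}|T_L(\xi)|^q .
\end{equation}
If the $rm$ indices in $L$ are distinct, then $T_L(\xi)$ is the mean of $r$ independent copies of $g(\xi_1,\dots,\xi_m)$. In this case $\mathbb{E}|T_L(\xi)|^q$ is a number $\delta_r$ independent of $L$ and $n$, and $\delta_r\to0$ by lemma 1. There are at most $\binom{rm}2n^{rm-1}$ other lists, and for each of them $\mathbb{E}|T_L(\xi)|^q\le K$ by convexity. Hence
\begin{equation*}
E_n|Y_n|^q\le2\delta_r+\frac{K(rm)^2}{n\,v_n^r}.
\end{equation*}
Letting $n\to\infty$ and then $r\to\infty$ proves (\ref{main}). The statements on $EY$ and $DY$ follow by H\"{o}lder's inequality.

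(ii) Put $b=(EY^{(1)},\dots,EY^{(d)})$ and let $\epsilon>0$. Continuity near $b$ and the growth bound away from $b$ give a constant $C_\epsilon$ such that
\begin{equation*}
|h(y)-h(b)|\le\epsilon+C_\epsilon\sum_{j=1}^d|y_j-b_j|^q\qquad(y\in\mathbb{R}^d).
\end{equation*}
Substitute $y_j=Y_n^{(j)}$ and apply $E_n$. By (i) the right side tends to $\epsilon$, which is arbitrary. \hfill$\square$

\textbf{Remark 2}. Every function $h$ admitted in [1] is covered by (ii) for a suitable $q$. If $h\in C^k$, $k\ge1$, has bounded derivatives of order $k$, then $|h(y)|\le C(1+|y|^k)$ and we may take $q=k$. For $d>1$ this is the assumption used in the proof in [1], although the statement there bounds only the pure derivatives $\partial^kh/\partial y_j^k$. With that weaker assumption we may take $q=dk$. Indeed, if $|\varphi^{(k)}|\le A$ on $\mathbb{R}$, Lagrange interpolation at $1,\dots,k$ gives
\begin{equation*}
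|\varphi(t)|\le C_k(1+|t|)^k\Big(A+\max_{1\le j\le k}|\varphi(j)|\Big),
\end{equation*}
and we apply this to one variable of $h$ at a time.

\section{Further results on the hypotheses}

\subsection{What holds under the original conditions}

The conditions in [1] concern only the integrals of $g$ over the level sets of $s$. For continuous $g$, let $f$ be the locally integrable function on $[0,+\infty)$ determined by
\begin{equation}\label{f}
\int_{\Omega^m}g(y)\varphi(s(y))\,\mathrm{d}y=\int_0^{+\infty}f(z)\varphi(z)\,\mathrm{d}z
\end{equation}
for all bounded Borel functions $\varphi$ with bounded support. Up to a constant factor, this is the function produced by the substitution in the proof of theorem 3 of [1]. (The formulas printed there contain slips in the change of variables, and we read them as (\ref{f}).) For $m=1$ and $\Omega=\mathbb{R}$,
\begin{equation*}
f(z)=\frac Rp\,z^{1/p-1}\{g(Rz^{1/p})+g(-Rz^{1/p})\},
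\end{equation*}
and on the half-line the second term is absent.

Each of the conditions $H_1$ and $H_2$ of [1] implies
\begin{equation}\label{B}
\int_0^{+\infty}|f(z)|\mathrm{e}^{-z/p}\,\mathrm{d}z<+\infty .
\end{equation}
In fact $H_1$ bounds a derivative of $f$, so that $f$ has polynomial growth, while $H_2$ requires the convergence of this integral with an extra factor $z^2$. Under (\ref{B}) we put
\begin{equation*}
a=\lim_{t\to+\infty}\int_{s(y)\le t}g(y)\rho^{\otimes m}(y)\,\mathrm{d}y=Z^{-m}\int_0^{+\infty}f(z)\mathrm{e}^{(m-z)/p}\,\mathrm{d}z .
\end{equation*}
This agrees with the earlier $a$ when $g\rho^{\otimes m}$ is integrable.

\textbf{Theorem 3}. Let $g$ be continuous and satisfy (\ref{B}). Let $\Delta_n$ be the part of $Y_n$ coming from the tuples $\mathbf{i}$ with a repeated index.

(i) $EY=va$ if and only if $E_n\Delta_n\to0$. This always holds for $m=1$. It holds for $m>1$ if the functions obtained from $g$ by identifying variables also satisfy (\ref{B}).

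(ii) For $m=1$, we have $DY=0$ if and only if $E_ng(x_1)^2=o(n)$.

\textbf{Proof}. (i) By (\ref{section}), $\rho_{n,m}(y)=\varphi_n(s(y))$ for a function $\varphi_n$ supported in $[0,n]$. By remark 1 and theorem 1, $\varphi_n(z)$ tends to $Z^{-m}\mathrm{e}^{(m-z)/p}$ and is at most twice this limit when $n\ge2m$. So (\ref{f}) and dominated convergence give $E_ng(x_1,\dots,x_m)\to a$. Only $O(n^{m-1})$ tuples have a repeated index, and therefore
\begin{equation*}
E_nY_n=va+E_n\Delta_n+o(1).
\end{equation*}
If $m=1$, then $\Delta_n=0$. If the functions obtained by identifying variables satisfy (\ref{B}), the same argument shows that their averages are bounded in $n$, whence $E_n\Delta_n=O(1/n)$.

(ii) Let $g_0$ be the even part of $g$ if $\Omega=\mathbb{R}$, and let $g_0=g$ otherwise. Condition (\ref{B}) says that $g_0\rho$ is integrable, and its integral is $a$. By the sign symmetry of $M_n$ when $\Omega=\mathbb{R}$, and by dominated convergence,
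\begin{equation*}
E_n\big(g(x_1)g(x_2)\big)=E_n\big(g_0(x_1)g_0(x_2)\big)\to a^2 .
\end{equation*}
Since
\begin{equation*}
E_nY_n^2=\frac{v_n}nE_ng(x_1)^2+v_n\Big(v_n-\frac1n\Big)E_n\big(g(x_1)g(x_2)\big)
\end{equation*}
and $E_nY_n\to va$, we get $E_n(Y_n-va)^2=\frac{v_n}nE_ng(x_1)^2+o(1)$. \hfill$\square$

\subsection{The order of the moment cannot be lowered}

Take $p=2$, $R=1$, $\Omega=\mathbb{R}$, $I=[0,1]$ and
\begin{equation*}
g(x)=x\mathrm{e}^{\beta x^2},\qquad0<\beta<\tfrac12 .
\end{equation*}
This function is smooth and odd, so $f=0$ and both $H_1$ and $H_2$ hold. It satisfies $(A_q)$ exactly when $q\beta<\frac12$.

Suppose that $q\beta>\frac12$, and choose $\theta\in(0,1)$ so small that $\lambda=\mathrm{e}^{2q\beta\theta}(1-\theta)>1$. For $|x|\le\sqrt n$ we have $\rho_{n,1}(x)=\rho_{n,1}(0)(1-x^2/n)^{(n-1)/2}$, where $\rho_{n,1}(0)\to(2\pi)^{-1/2}>\frac13$. Integration over $[\sqrt{\theta n}-1,\sqrt{\theta n}]$ gives, for large $n$,
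\begin{equation}\label{large}
E_n|g(x_1)|^q\ge\tfrac13\,\mathrm{e}^{-2q\beta\sqrt n}\lambda^{n/2}.
\end{equation}
As $g$ is odd, the conditional mean of $Y_n$ given $x_1$ is $g(x_1)/n$. Jensen's inequality now yields
\begin{equation*}
E_n|Y_n|^q\ge n^{-q}E_n|g(x_1)|^q\to+\infty .
\end{equation*}
Given $1\le q'<q$, choose $\frac1{2q}<\beta<\frac1{2q'}$. It follows that $(A_q)$ cannot be replaced by $(A_{q'})$ in (\ref{main}) or in (\ref{exchange}).

In particular, let $\beta=\frac13$ and $q=2$. Then $EY=0$ but $DY=+\infty$, and the exchange formula fails for $h(y)=y^2$. So theorems 4 and 5 of [1] need an additional hypothesis. So does theorem 3 of [1]: the integrand $g(x_1)g(x_2)$ has zero sum over sign changes and is absolutely integrable against $\rho^{\otimes2}$ with $a=0$, yet its functional $Y^2$ has average $+\infty$. On the half-line the same $g$ has $f(z)=\frac12\mathrm{e}^{z/3}$, which satisfies $H_2$, and (\ref{large}) is unchanged. By our theorem 3(ii), the assertion $DY=0$ in theorem 6 of [1] fails as well.

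\section{Conclusion}

Up to a factor $2$, any set of at most half the coordinates of a uniform point in $M_n$ is dominated in law by independent variables. A discretized integral functional is, up to the factor $v_n$, an average of sample means that involve few coordinates. Under $(A_q)$ these two facts give concentration in $q$-th mean, for all $p>0$, on the ball and on its positive part alike. The average value, the zero variance when $q\ge2$, and the exchange formula for continuous functions of growth order $q$ are consequences of this single limit.

\end{document}
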